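# Exact k-Means by Convex Relaxation for Overlapping Gaussian Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a convex relaxation returns the optimal $k$-means clustering of $n$ points drawn from a mixture of $k$ unit-variance Gaussians in $\mathbb R^d$ with separation $\Delta$. Known guarantees need $\Delta^2\ge(8-o(1))\log n$, where the sampled clusters no longer overlap. Whether integrality survives overlap was left open by Awasthi et al. (2015). We prove that it does for the Peng–Wei semidefinite program strengthened by known inequalities on $k+1$ points. The required separation is $\Delta^2\approx4\log d$, however large $n$ is. In fixed dimension, a constant separation suffices for any prescribed success probability, and the semidefinite constraint can be dropped. The constant 4 is sharp: below it, no family of valid inequalities on boundedly many points closes the gap. Without the added inequalities, the gap persists up to $\Delta^2\approx8\log(n/d)$.

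## I. Introduction

Given $y_1,\dots,y_n\in\mathbb R^d$, the $k$-means problem asks for the labeling $\ell:[n]\to[k]$ that minimizes $\mathrm{cost}(\ell)$, the sum of squared distances from the points to their cluster centroids. It is NP-hard already for $k=2$ [1], and the classical exact algorithm takes time $n^{O(dk)}$ [2]. A convex relaxation with an integral solution avoids this cost and certifies optimality.

Let $Z(\ell)_{ij}=1/n_a$ if $i$ and $j$ both lie in cluster $a$, of size $n_a$, and let $Z(\ell)_{ij}=0$ otherwise. Then $\mathrm{cost}(\ell)=F(Z(\ell))$, where $F(Z)=\frac12\sum_{i,j}Z_{ij}|y_i-y_j|^2$. Peng and Wei [3] proposed the following semidefinite program over symmetric matrices, which we call SDP:

$$\min_Z F(Z)\quad\text{s.t.}\quad Z\mathbf 1=\mathbf 1,\quad \operatorname{tr}Z=k,\quad Z\ge0,\quad Z\succeq0.\tag{1}$$

Its integrality is well understood for disjoint clusters [4], [5], [6]. For balanced Gaussian mixtures with $d\ll n$, Chen and Yang [7] proved that SDP recovers the planted labels above $\Delta^2=8\log n$, and that no method does so below. For smaller separations, the solution is known to be close to the planted partition [8], [9]. These results do not show that it is integral.

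Awasthi et al. [4] asked for an account of integrality when the clusters overlap, naming Gaussian mixtures as a main example. This is the clustering case of the open problem of Bandeira, Khoo and Singer [10] on tightness beyond exact recovery. The difficulty is that the optimal partition then has no explicit description, and many points are nearly indifferent between two clusters.

For other models there has been progress. Tightness without exact recovery is known for angular synchronization [11]. Zheng and Zhang [12] recently established it for cyclic multireference alignment, with a threshold at noise variance of order $1/\log\log n$. That relaxation fails at every fixed noise level.

For $k$-means, the numerical evidence points to a stronger relaxation. De Rosa and Khajavirad [13] studied the inequalities

$$\sum_{j\in S}Z_{ij}\le Z_{ii}+\sum_{\{j,j'\}\subseteq S}Z_{jj'},\qquad i\notin S,\quad 1\le|S|\le k.\tag{2}$$

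They are valid because $u\le1+\binom u2$ for every integer $u\ge0$. We write SDP⁺ for (1) together with (2), and LP for SDP⁺ without $Z\succeq0$. The cases $|S|\le2$ are used in exact solvers [14]. De Rosa, Khajavirad and Wang [15] report that the linear relaxation is almost always tight in experiments, while their recovery guarantees concern separated clusters.

Here we locate the tightness threshold of SDP⁺ for Gaussian mixtures at $\Delta^2=4\log d$. A heuristic explains this value. With $\epsilon=\Delta^{-1}e^{-\Delta^2/8}$, the smallest costs of reassigning one point are spaced about $1/(n\epsilon)$ apart. Reassigning one point changes the cost of reassigning another by about $\sqrt d/n$. The two scales meet at $\epsilon\sqrt d\approx1$, and $n$ cancels. Such comparisons are familiar from the stability theory of spin glasses [16].

Section II defines the model and the margins of a clustering. Section III gives a deterministic condition for tightness and states the main results. Section IV concludes. The probabilistic proofs are in the Appendix.

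## II. Margins and Interactions of a Clustering

### A. Notations

We write $|\cdot|$ for the Euclidean norm or the cardinality, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $G$, $G_A$ is its principal submatrix on $A$.

The points are independent with law $\sum_{a=1}^kw_aN(\mu_a,I_d)$, where $k\ge2$. We number the means so that
$$\Delta=\min_{a\ne b}|\mu_a-\mu_b|=|\mu_1-\mu_2|\ge1.$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $k$, a lower bound on the weights, and an upper bound on $\max_{a,b}|\mu_a-\mu_b|/\Delta$. These three quantities are fixed throughout.

After a rigid motion, $\mu_1=0$ and the means span the first $d_0\le k-1$ coordinates. Put $d'=d-d_0$ and $y_i=(x_i,z_i)\in\mathbb R^{d_0}\times\mathbb R^{d'}$. Then $z_i\sim N(0,I_{d'})$ is independent of $x_i$.

The optimal partition is almost surely unique. A relaxation is *tight* if the matrix of this partition is its unique minimizer. It *has a gap* if its value is strictly below the optimal cost.

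### B. Margins, Cores and the Interaction Matrix

Fix a labeling $\ell$ with clusters $\mathcal C_a$, sizes $n_a$ and centroids $\hat\mu_a=(u_a,v_a)$. Put
$$\zeta_i=y_i-\hat\mu_{\ell_i},\qquad \phi_{ab}(y)=|y-\hat\mu_b|^2-|y-\hat\mu_a|^2.$$

**Definition 1 (Margins and cores).** For $i\in\mathcal C_a$, let $m_{ia}=0$ and

$$m_{ib}=\phi_{ab}(y_i)-\frac{d'}{n_a}-\frac{d'}{n_b}\quad(b\ne a),\qquad m_i=\min_{b\ne a}|m_{ib}|.\tag{3}$$

Let $D_{ab}$ be the average of $m_{ib}$ over $\mathcal C_a$. The *core* of cluster $a$ is $R_a=\{i\in\mathcal C_a:m_{ib}\ge\frac34D_{ab}\text{ for all }b\}$. We put $R=\bigcup_aR_a$.

The correction in (3) comes from removing the bias on the diagonal of the Gram matrix, as in [9].

**Definition 2 (Interactions).** For $i\in\mathcal C_a$, let
$$\beta_{ib}=-\langle\zeta_i,\hat\mu_a-\hat\mu_b\rangle-\tfrac14|\hat\mu_a-\hat\mu_b|^2+\frac{d'}{2n_a}.$$
Define
$$\begin{aligned}J_{ij}&=\langle\zeta_i,\zeta_j\rangle-d'1_{i=j}+\beta_{i\ell_j}+\beta_{j\ell_i},\\ \tilde J_{ij}&=\langle\zeta_i,\zeta_j\rangle-d'1_{i=j}+\beta_{i\ell_j}1_{j\notin R}+\beta_{j\ell_i}1_{i\notin R}.\end{aligned}$$

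With $e_i=|\zeta_i|^2+d'/n_{\ell_i}$, we have $2J_{ij}=e_i+e_j-|y_i-y_j|^2-2d'1_{i=j}$. The $\zeta_j$ sum to zero on each cluster. Hence, for symmetric $Z$ with $Z\mathbf 1=\mathbf 1$ and $\operatorname{tr}Z=k$,

$$F(Z)-\mathrm{cost}(\ell)=-\langle J,Z\rangle,\qquad \sum_{j\in\mathcal C_b}J_{ij}=-\tfrac12n_bm_{ib}.\tag{4}$$

## III. The Tightness Guarantee

### A. A Margin Condition

The following condition permits very small margins, provided that few points have them.

**Proposition 1.** *For each $\omega>0$ there is $c_0>0$ with the following property. Let $M>0$ and $B=\{i:m_i\le M\}$. Suppose that $n_a\ge\omega n$, $|R_a|\ge0.9n_a$ and $D_{ab}\ge M$ for all $a\ne b$, and that $m_{ib}>0$ for all $b\ne\ell_i$. Suppose also that every $A\subseteq[n]$ satisfies*

$$\sum_{\substack{i,j\in A\\ i\in B\text{ or }j\in B}}|\tilde J_{ij}|+\|\tilde J\|\,|A\setminus B|\le c_0n\sum_{i\in A}\min(m_i,M).\tag{5}$$

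*Then $Z(\ell)$ is the unique minimizer of SDP⁺. If (5) holds with $\|\tilde J\|_F$ in place of $\|\tilde J\|$, it is the unique minimizer of LP.*

*Proof.* Constants here depend only on $\omega$. Let $Z$ be feasible. Let $p_{ib}$ be the average of $Z_{ir}$ over $r\in R_b$, and let $q_{ab}$ be the average of $p_{ib}$ over $i\in R_a$. Put
$$\tau_i=\sum_{b\ne\ell_i}p_{ib},\qquad Q=\sum_{a<b}q_{ab},\qquad K_{ij}=Z_{ij}-p_{i\ell_j}-p_{j\ell_i}+q_{\ell_i\ell_j}.$$
Each row of $K$ sums to zero on each core, so $\langle J,K\rangle=\langle\tilde J,K\rangle$. By (4),
$$F(Z)-\mathrm{cost}(\ell)=\Lambda-\langle\tilde J,K\rangle,\qquad \Lambda=\sum_{i,b}n_bm_{ib}p_{ib}-\frac12\sum_{a\ne b}n_an_bD_{ab}q_{ab}.$$
By the definition of the cores, the second term of $\Lambda$ is at most $\frac12\cdot\frac{10}9\cdot\frac43<\frac34$ times the first. The first is at least $cn\sum_im_i\tau_i$, and it is also at least $cn^2MQ$. Thus

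$$\Lambda\ge cn\Big(\sum_im_i\tau_i+nMQ\Big).\tag{6}$$

We next bound the entries of $K$. Inequality (2) holds trivially when $i\in S$. Averaging it over sets with one point in each core gives
$$s_i:=Z_{ii}-\sum_bp_{ib}+Q\ge0.$$
The trace and row constraints give $\sum_is_i=nQ$.

The cases $|S|\le2$ give $Z_{ij}-Z_{ir}\le Z_{jj}-Z_{jr}$ for all $i,j,r$. Fix $j\in\mathcal C_b$. Average this inequality, and the one with $j$ and $r$ exchanged, over $r\in R_b$. We obtain

$$-\alpha_j'\le Z_{ij}-p_{ib}\le\alpha_j\quad\text{for all }i,\tag{7}$$

where the nonnegative numbers $\alpha_j,\alpha'_j$ are
$$\alpha_j=Z_{jj}-p_{jb}\le\tau_j+s_j,\qquad \alpha_j'=\frac1{|R_b|}\sum_{r\in R_b}\alpha_r+q_{bb}-p_{jb}.$$
The average of $\alpha_r$ over $R_b$ is at most $CQ$. The middle terms of (7) sum to zero over all $i$, and to $|R_b|(p_{jb}-q_{bb})$ over $R_b$. So $q_{bb}-p_{jb}\le C\alpha_j$, and
$$\delta_j:=\alpha_j+\alpha_j'\le C(\tau_j+s_j+Q).$$
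Now $K_{ij}$ is the middle term of (7) minus its average over $R_{\ell_i}$. Using the symmetry of $K$ and (6), we get

$$|K_{ij}|\le\min(\delta_i,\delta_j),\qquad \Lambda\ge2c_0n\sum_j\min(m_j,M)\delta_j,\tag{8}$$

where the second inequality defines $c_0$.

Integrate (5) over the sets $A=\{j:\delta_j>t\}$, $t>0$. The first term becomes $\sum|\tilde J_{ij}|\min(\delta_i,\delta_j)$ over pairs meeting $B$, which bounds the contribution of these pairs to $\langle\tilde J,K\rangle$. The second becomes $\|\tilde J\|\sum_{j\notin B}\delta_j$, which bounds the remaining block because $Z\succeq0$ implies $K\succeq0$. For LP, bound that block by integrating $\sum_{i,j\in A\setminus B}|\tilde J_{ij}|\le\|\tilde J\|_F|A\setminus B|$ instead.

In both cases (8) gives $F(Z)-\mathrm{cost}(\ell)\ge\Lambda/2\ge0$. If $\Lambda=0$, then $\tau,Q,s,\alpha,\alpha'$ and $K$ all vanish. So $Z$ is zero between clusters and constant within each cluster, which forces $Z=Z(\ell)$. ∎

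### B. Main Results

**Theorem 1.** *SDP⁺ is tight with probability at least*

$$1-C\Delta^C\left(\sqrt d\,e^{-\Delta^2/8}+\frac{d^{3/2}}{\sqrt n}\right).\tag{9}$$

*The same holds for LP, with $C$ also depending on $d$.*

For $L\ge k+1$, let $\mathrm{SDP}_L$ be (1) together with every linear inequality that is valid for all $Z(\ell)$ and involves at most $L$ points. It is at least as strong as SDP⁺.

**Theorem 2.** *Fix $L\ge k+1$ and $\kappa>0$. Let $d\to\infty$, $\Delta^2=\kappa\log d$ and $n\ge d^4$.*

1. *If $\kappa>4$, then SDP⁺ and $\mathrm{SDP}_L$ are tight with probability tending to one.*
2. *If $\kappa<4$ and $\log n=d^{o(1)}$, then both have a gap with probability tending to one.*

**Theorem 3.** *There is a constant $\Delta_0$ such that the following holds for each fixed $\delta>0$. If $n\to\infty$, $n\ge d^4$ and $\Delta_0^2\le\Delta^2\le(8-\delta)\log(n/d)$, then SDP has a gap with probability tending to one.*

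These results differ from earlier work in three respects.

1. The separation in Theorem 1 does not grow with $n$, unlike those in [7] and [12]. For fixed $d$ and a large fixed $\Delta$, LP is tight with probability at least $0.99$ for all large $n$. In this regime even the Bayes classifier mislabels a constant fraction of the points.
2. The partition being certified is the data-dependent optimum. We control its smallest margins jointly by a change of variables (Lemma 2), in the spirit of isolation arguments from smoothed analysis [17].
3. Tightness of (1) requires an empty slab between clusters, as the necessary condition of [6] shows. Theorem 3 rests on this mechanism. Inequalities on $k+1$ points remove the obstruction, and inequalities on any larger fixed number of points leave the threshold unchanged.

## IV. Conclusions

A convex program with $O(n^{k+1})$ constraints solves $k$-means exactly for overlapping Gaussian clusters, and its threshold is $\Delta^2=4\log d$.

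The results have limits. They assume a fixed number of spherical components at comparable distances, and we have not optimized the powers of $d$ in the sample size. At fixed $\Delta$ the success probability is close to one, but we do not claim that it tends to one. Theorem 2 concerns a family of relaxations, so it remains open whether another efficient method finds the exact optimum below $4\log d$.

## Appendix

Throughout, $\ell$ is the optimal labeling and $\epsilon=\Delta^{-1}e^{-\Delta^2/8}$. We assume that $\Delta$ exceeds a large constant and that $n\ge\Delta^{10}d^3$. Otherwise (9) is trivial, and both assumptions eventually hold in Theorems 2 and 3. Put
$$G_{ij}=\langle z_i,z_j\rangle-d'1_{i=j},\qquad r_i=1+\frac{|x_i|}\Delta+\frac{|z_i|}{\Delta\sqrt d}.$$
Averages over a set $A$ are written $\bar m_A$ and $\bar r_A$. We use the following standard facts.

- **(F1)** For a VC-subgraph class of index $V$ with envelope $H$, the expected supremum of the deviations of empirical means is at most $C\sqrt{V/n}\,(\mathbb EH^2)^{1/2}$ [18, Thms. 2.6.7 and 2.14.1].
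- **(F2)** If $|A|=N$, then $\|G_A\|\le C(\sqrt{d(N+u)}+N+u)$ with probability at least $1-2e^{-u}$ [19, Thm. 4.6.1].
- **(F3)** For a standard Gaussian vector $g$, we have $|g^\top Wg-\operatorname{tr}W|\le C(\sqrt u\|W\|_F+u\|W\|)$ with probability at least $1-2e^{-u}$ [19, Thm. 6.2.1].

### A. The Optimal Centroids

Let $P$ range over intersections of at most $k$ open or closed half-spaces, and define
$$\eta_1=\sup_P\Big|\frac1n\sum_i1_P(y_i)-\Pr(y\in P)\Big|,\qquad \eta=\Delta\eta_1+\sup_P\Big|\frac1n\sum_iy_i1_P(y_i)-\mathbb E\,y1_P(y)\Big|.$$
The classes $\{1_P\}$ and $\{\langle\cdot,e\rangle1_P:|e|=1\}$ have VC index $O(d)$. By (F1),

$$\mathbb E\eta_1\le C\sqrt{d/n},\qquad \mathbb E\eta\le C\Delta d/\sqrt n.\tag{10}$$

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-C\Delta^5d^{3/2}n^{-1/2}$ on which $\eta\le\Delta^{-4}d^{-1/2}$ and the clusters can be numbered so that the following hold.*

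- *(a) $n_a\ge cn$, $|R_a|\ge(1-\Delta^{-4})n_a$, and $D_{ab}\ge\Delta^2/2$ for $a\ne b$.*
- *(b) $|u_a-\mu_a|\le C(\eta+e^{-c\Delta^2})\le1/\Delta$ and $|v_a|\le C\eta\le1/(\Delta\sqrt d)$.*
- *(c) For $b\ne\ell_i$, $\phi_{\ell_ib}(y_i)>0$ and $m_{ib}\ge-C(|G_{ii}|+r_i)/n$.*
- *(d) $\|\tilde J\|\le Cn$, $\|\tilde J\|_F\le Cn\sqrt d$, and $|\tilde J_{ij}-G_{ij}|\le C\Delta^2r_ir_j$.*
- *(e) For $0<s\le\frac12$, the polyhedron $P_s=\{s\le\phi_{12}\le2s,\ \phi_{1b}\ge1\text{ for }b\ge3\}$ has mixture probability at least $c\epsilon s$.*

*Proof.* Write the data matrix as $Y=Y_0+E$, with means $Y_0$ and noise $E$. Let $\mathcal E$ require the bound on $\eta$, the bound $\|E\|\le3\sqrt n$, and at least $w_an/2$ samples from each component $a$. Its probability follows from (10), Markov's inequality and standard tail bounds.

Let $\hat Y$ have rows $\hat\mu_{\ell_i}$. Optimality gives $\|\hat Y-Y_0\|_F^2\le2\langle E,\hat Y-Y_0\rangle$. This difference has rank at most $2k$, so $\|\hat Y-Y_0\|_F\le C\sqrt n$. Each mean is therefore within $C$ of its own centroid, which fixes the numbering.

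*(c)* Moving $i$ from $a$ to $b$ changes the cost by $\frac{n_b}{n_b+1}|y_i-\hat\mu_b|^2-\frac{n_a}{n_a-1}|\zeta_i|^2\ge0$. Hence
$$\phi_{ab}(y_i)\ge(1/n_a+1/n_b)|\zeta_i|^2.$$
If $\zeta_i=0$, positivity of $\phi_{ab}(y_i)$ is immediate. So $\mathcal C_a$ consists of the samples in the open Voronoi cell $V_a$ of $\hat\mu_a$. The bound on $m_{ib}$ follows from (a) and (b), proved next, since $|\zeta_i|^2\ge d'+G_{ii}-2r_i$.

*(a), (b)* A sample from component $a$ misses $V_a$ with probability at most $Ce^{-c\Delta^2}$. Thus $n_a\ge cn$ and
$$\frac{n_a}n(\hat\mu_a-\mu_a)=\mathbb E(y-\mu_a)1_{V_a}(y)+O(\eta).$$
By Cauchy–Schwarz in each direction, the expectation has norm at most $C\Delta e^{-c\Delta^2}$. This bounds $u_a-\mu_a$.

The $z$-part of the expectation equals $\frac12\mathbb E\,z[1_{V_a}(x,z)-1_{V_a}(x,-z)]$. Each $\phi_{ab}$ is affine, with an $x$-gradient of norm at least $\Delta$. Given $z$, the two indicators therefore differ with probability at most $C\sum_b|\langle z,v_a-v_b\rangle|/\Delta$. So $\max_a|v_a|\le C\max_a|v_a|/\Delta+C\eta$, which proves (b).

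Next, $D_{ab}=|\hat\mu_a-\hat\mu_b|^2-O(d/n)\ge\Delta^2/2$. A point of $\mathcal C_a\setminus R_a$ lies in $V_a\cap\{2\langle y-\hat\mu_a,\hat\mu_a-\hat\mu_b\rangle<-D_{ab}/4\}$ for some $b$. This polyhedron has probability at most $Ce^{-c\Delta^2}$, and $\eta_1\le\Delta^{-5}$. This proves (a).

*(d)* The matrix with rows $\zeta_i$ is $E+Y_0-\hat Y$, of spectral norm at most $C\sqrt n$. Hence $\sum_i\beta_{ib}^2\le Cn\Delta^4$. At most $n\Delta^{-4}$ points lie outside $R$, so the $\beta$-terms of $\tilde J$ have Frobenius norm at most $Cn$. This gives both norm bounds. The entrywise bound follows by expanding $\tilde J_{ij}$ and using (b).

*(e)* Under component 1, $\phi_{12}(y)$ is Gaussian with mean $\Delta^2+O(1)$ and variance $4\Delta^2+O(1)$. Its density on $[0,1]$ is at least $c\epsilon$. Given such a value, $y$ has covariance at most $I$ and mean within $O(1/\Delta)$ of $(\mu_1+\mu_2)/2$. Every other mean has squared distance at least $3\Delta^2/4$ from this midpoint. So for $b\ge3$, $\phi_{1b}(y)$ has conditional mean at least $\Delta^2/3$ and standard deviation $O(\Delta)$. ∎

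### B. Sets of Small Margins

For $|A|=N\ge1$, define
$$\chi_A=1+\frac{\|G_A\|}{N+\sqrt{Nd}},\qquad X_A=\chi_A^2\,\bar r_A^2.$$
Integrating (F2) gives $\mathbb E\chi_A^{4N}\le C^N$.

**Lemma 2.** *Fix $M\ge1$ and let $B=\{i:m_i\le M\}$. With constants that may depend on $M$, for all $N\ge1$ and $\theta>0$,*
$$\Pr\Big(\mathcal E\text{ holds and some }A\subseteq B\text{ with }|A|=N\text{ has }n\epsilon\,\bar m_A\le\theta NX_A\Big)\le\Delta^C(C\theta)^N.$$

*Proof.* Fix $A$. For each $i\in A$, fix its label $a_i$ and an index $b_i\ne a_i$ attaining $m_i$. There are at most $(k^2n)^N/N!$ choices.

The cores are disjoint from $B$, so each cluster has at least $cn$ points outside $A$. By averaging over $k$-tuples of indices, we may also fix indices $j_1,\dots,j_k\notin A$ and require $\ell_{j_a}=a$, at the cost of a constant factor. Call these points anchors.

*Change of variables.* Condition on all $z_i$, and on the $x_i$ outside $A$ and the anchors. Replace the variable $x_{j_a}$ by
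$$U_a=x_{j_a}+\sum_{i\in A:\,a_i=a}x_i.$$
This substitution has Jacobian one. Apart from the common term $\sum_i|y_i|^2$, the cost of a labeling depends only on its cluster sums and sizes. Thus $U$ determines the best labeling with the prescribed labels, together with its centroids and sizes. On our event this labeling is $\ell$. Given $U$, each $m_{ib_i}$ is therefore a fixed affine function of $x_i$.

Let $f$ be the density of $x_i$. It satisfies $f(x)\le C\Delta^{d_0+1}(1+|x|)^{-d_0-1}$. Also $1+|U_a|\le(1+|x_{j_a}|)\Delta\sum_{i\in A}r_i$. So the joint density of $U$ and $(x_i)_{i\in A}$ is at most

$$\Delta^C\prod_a(1+|U_a|)^{-d_0-1}\prod_{i\in A}f(x_i)e^{r_i}.\tag{11}$$

The factor in $U$ is integrable. We need only consider values of $U$ whose sizes and centroids satisfy Lemma 1(a) and (b).

*One point.* Fix such a $U$ and $i\in A$. Write $a=a_i$, $b=b_i$ and $o=(u_a+u_b)/2$. On our event, $y_i\in V_a$ and $|m_{ib}|\le M$. For every $g\in[k]$ these conditions give
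$$|x_i-\mu_g|^2\ge\tfrac12\big(|x_i-u_a|^2+|x_i-u_b|^2\big)-Cr_i\ge|x_i-o|^2+\frac{\Delta^2}4-Cr_i.$$
On this region, therefore,
$$f(x_i)e^{2r_i}\le Ce^{-\Delta^2/8}\,e^{-|x_i-o|^2/4}\,e^{C|z_i|/\sqrt d}.$$
The gradient of $m_{ib}$ has norm at least $\Delta$. So the image of the measure $f(x_i)e^{2r_i}dx_i$ on this region, under $x_i\mapsto m_{ib}$, has density at most $C\epsilon\,e^{C|z_i|/\sqrt d}$.

*All points.* Put $t=\theta N^2\chi_A^2/(n\epsilon)$, which depends only on the $z_i$. Split according to $\bar r_A\in[s,s+1)$ for $s=1,2,\dots$. On each piece, $1\le e^{-Ns}\prod_{i\in A}e^{r_i}$, and our event forces $\sum_{i\in A}|m_{ib_i}|\le t(s+1)^2$. This $\ell_1$-ball has volume $(2t(s+1)^2)^N/N!$.

Integrate (11) and sum over $s$. The conditional probability is at most
$$\frac{\Delta^C}{N!}\Big(\frac{C\theta N^2}n\Big)^N\chi_A^{2N}\prod_{i\in A}e^{C|z_i|/\sqrt d}.$$
By Cauchy–Schwarz, the last two factors together have expectation at most $C^N$. Multiply by the number of choices and use $N!\ge(N/e)^N$. ∎

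### C. Proof of Theorem 1

Take $c_0$ from Proposition 1, with $\omega$ given by Lemma 1(a). By Lemma 1(d), we can fix a constant $M\ge1$ such that $\|\tilde J\|+n\le c_0Mn$. For LP use $\|\tilde J\|_F$, so that $M$ depends on $d$. We may assume that (9) is positive.

Apply Lemma 2 with $\theta=\Delta^2\sqrt d\,\epsilon/c_1$, where $c_1$ is a small constant, and sum over $N$. Outside probability $C\Delta^C\sqrt d\,\epsilon$, every nonempty $A\subseteq B$ satisfies

$$\Delta^2\sqrt d\,|A|X_A\le c_1n\,\bar m_A.\tag{12}$$

For a large constant $r_*$, the variable $\Omega=\frac1n\sum_jr_j^21_{r_j>r_*}$ has mean at most $Ce^{-\Delta^2}$. Since $d\le e^{\Delta^2/4}$, Markov's inequality gives $\Omega\le\Delta^{-2}d^{-3/2}$ outside probability $C\Delta^2e^{-5\Delta^2/8}$. We verify Proposition 1 on these events.

*Positive margins.* Suppose $m_{ib}<0$. Since $\phi_{\ell_ib}(y_i)>0$, we have $m_i\le Cd/n$, so $i\in B$. Lemma 1(c) gives $nm_i\le C\sqrt d\,X_{\{i\}}$, which contradicts (12).

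*Pairs within $B$.* Let $A\subseteq B$ and $|A|=N$. Then $\|G_A\|_F\le CN\sqrt d\,\chi_A$. For $N\le d$ this follows from $\|G_A\|_F\le\sqrt N\|G_A\|$. For $N>d$ it holds because all but $d$ eigenvalues equal $-d'$. Lemma 1(d) and (12) now give

$$\sum_{i,j\in A}|\tilde J_{ij}|\le C\Delta^2\sqrt d\,N^2X_A\le Cc_1n\sum_{i\in A}m_i.\tag{13}$$

*Pairs with one point in $B$.* The matrix with rows $(z_i)_{i\in A}$ has squared norm at most $2(N+d)\chi_A$. Hence, for $j\notin A$,
$$2\sum_{i\in A}|\tilde J_{ij}|\le\lambda r_j,\qquad \lambda=C\Delta^2\sqrt{dN(N+d)X_A}.$$
By (12), $\lambda\le Cc_1Mn+C\Delta^2d^{3/2}\le n/r_*$ for small $c_1$. So $\lambda r_j\le n$ when $r_j\le r_*$. For the other $j$, use $\lambda r_j\le n+\lambda^2r_j^2/n$. For any $A'\subseteq[n]\setminus B$ we get

$$2\sum_{i\in A,\ j\in A'}|\tilde J_{ij}|\le n|A'|+\lambda^2\Omega\le n|A'|+Cc_1n\sum_{i\in A}m_i.\tag{14}$$

The last step uses $\lambda^2\le C\Delta^4d^2N^2X_A$ and (12). For small $c_1$, (13) and (14) give (5) for the set $A\cup A'$. The remaining hypotheses follow from Lemma 1(a). ∎

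### D. Proof of Theorem 2

Part 1 follows from Theorem 1. For part 2, take $M=1$ and define
$$h=\frac{\epsilon d}n,\qquad N_*=n\epsilon h=\epsilon^2d=d^{1-\kappa/4+o(1)}.$$
Then $(nh)^2=N_*d$. Constants may now depend on $\kappa$. The notation $\tilde O$ hides a fixed power of $\log n$, which is $d^{o(1)}$.

**Step 1: Typical data.** With probability tending to one, $\mathcal E$ and the following properties hold. Call this event $\mathcal T$.

- (T1) $\eta_1=\tilde O(d^{-3/2})$, $|u_a-\mu_a|\le d^{-c}$ and $|v_a|=\tilde O(1/d)$.
- (T2) $|x_i|=\tilde O(1)$ and $|G_{ij}|=\tilde O(\sqrt d)$ for all $i,j$.
- (T3) $|A|\chi_A^2\le Cn\epsilon(\bar m_A+h)$ for every nonempty $A\subseteq B$.
- (T4) The smallest index $j_a$ in each cluster lies outside $B$.

Property (T1) follows from (10) and Lemma 1, and (T2) from Gaussian tails. For $|A|\ge\log d$, (T3) is Lemma 2 with a small constant $\theta$. For smaller sets, (T2) gives $|A|\chi_A^2=\tilde O(1)\le N_*$. Finally, (T3) gives $|B|=o(n)$, so (T4) follows by exchangeability.

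On $\mathcal T$, Lemma 1(c) gives $m_{ib}\ge-h/2$ for all $i,b$. Also, (T3)  gives

$$\|G_A\|\le Cn\big[\epsilon(\bar m_A+h)+\sqrt{h(\bar m_A+h)}\big]\qquad(A\subseteq B).\tag{15}$$

**Step 2: The cost of reassignment.** Let $\ell'$ differ from $\ell$ exactly on $A\subseteq B$. Let $n_b'$ be its cluster sizes, and put $s_{ib}=1_{\ell'_i=b}-1_{\ell_i=b}$. Reassigning the points and then updating the centroids gives
$$\mathrm{cost}(\ell')-\mathrm{cost}(\ell)=\sum_{i\in A}\phi_{\ell_i\ell_i'}(y_i)-\sum_b\frac1{n_b'}\Big|\sum_{i\in A}s_{ib}(y_i-\hat\mu_b)\Big|^2.$$
Here $\langle y_i-\hat\mu_b,y_j-\hat\mu_b\rangle=d'1_{i=j}+G_{ij}+\tilde O(1)$, and $|1/n_b'-1/n_b|\le C|A|/n^2$. The $d'$-terms produce the correction in (3). The rest is at most $C|A|(\|G_A\|+\tilde O(|A|))/n$ in absolute value. By (T3) and (15),

$$\Big|\mathrm{cost}(\ell')-\mathrm{cost}(\ell)-\sum_{i\in A}m_{i\ell_i'}\Big|\le|A|\big[o(1)(\bar m_A+h)+C\sqrt{h(\bar m_A+h)}\big].\tag{16}$$

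The same calculation applies if the $x_i$ are changed, provided that they remain $\tilde O(1)$ and the centroids under $\ell$ are preserved. In that case the left side uses the new data, while $B$ and the right side use the original data.

**Step 3: There are many small margins.** We prove the following claim, with $C_1$ a constant.

> For each fixed $H\ge1$, with probability tending to one, at least $HN_*$ points $i\in\mathcal C_1$ have $|m_{i2}|\le C_1Hh$.

We do so by mapping the data sets that violate it injectively onto a set of much larger probability.

*Depth and type.* For $i\in\mathcal C_a$ and $b\ne a$, regard $m_{ib}+h$ as an affine function $g_b$ of $x_i$, holding $z_i$, the centroids and the sizes fixed. Then $g_b(u_a)=|u_a-u_b|^2+o(1)\asymp\Delta^2$. Define the *depth* of $i$ by
$$\rho_i=\Delta^2\min_{b\ne a}\frac{g_b(x_i)}{g_b(u_a)}\asymp m_i+h.$$
Its *type* is $(a,b)$ for the first minimizing $b$. The function $\Delta^2-\rho_i$ is positively homogeneous in $x_i-u_a$, and the type is constant on rays from $u_a$.

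For $t\ll1/d$, let $\psi_t$ interpolate linearly through $(0,t/4)$, $(t,t/2)$ and $(1/d,1/d)$, and be the identity beyond $1/d$. It is strictly increasing, and $\psi_t(\rho)\ge\max(t/4,\rho/2)$.

Fix constants $H'\ge H_0$, and put $t=H'h$ and $t_0=H_0h$. Let $\mathcal D\subseteq\mathcal T$ consist of the data sets with fewer than $c_2n\epsilon t$ points of type $(1,2)$ and depth at most $t$, where $c_2$ is a small constant.

*The map.* Define $\Phi$ on $\mathcal D$ as follows. Move each $x_i$ of depth at most $1/d$ along its ray. Its new depth is $\psi_t(\rho_i)$ for type $(1,2)$, and $\psi_{t_0}(\rho_i)$ for other types. Then move each $x_{j_a}$ to restore the sum of cluster $a$.

By (T3), at most $Cn\epsilon/d$ points move in the first stage, each by $\tilde O(t)$. The total displacement is $\tilde O(\epsilon^2)$. Since $|\nabla\log f|=\tilde O(1)$ along these moves, the joint density changes by a factor $1+o(1)$.

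*Injectivity.* After the move, each $i\in B$ has margins at least $c(m_i+H_0h)$ to all other clusters, once $H_0$ is large. Moreover,
$$\sqrt{h(\bar m_A+h)}\le(\bar m_A+H_0h)/\sqrt{H_0}.$$
Fix $H_0$ large enough. By (16), on the new data $\ell$ is strictly better than every other labeling that differs from it only within $B$.

Suppose two data sets in $\mathcal D$ have the same image. By (T1), (T2) and the displacement bound, their values $\phi_{ab}(y_i)$ agree up to $o(1)$. So a point that they label differently belongs to the set $B$ of both. If such points existed, each labeling would be strictly better than the other on the common image. Hence the labelings agree, and so do the centroids. The moves along rays are invertible, and the cluster sums then determine the $x_{j_a}$. The two data sets are therefore equal.

*The Jacobian.* For a fixed labeling, use the cluster sums as coordinates in place of the $x_{j_a}$. In these coordinates $\Phi$ is piecewise smooth and acts separately on each remaining $x_i$. A point moved by $\psi$ contributes the factor
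$$\psi'(\rho_i)\left(\frac{\Delta^2-\psi(\rho_i)}{\Delta^2-\rho_i}\right)^{d_0-1}.$$
The second factors have product $1+o(1)$. The slope of $\psi_t$ is $1/4$ below $t$, and at least $1+td/2$ between $t$ and $1/d$.

Apply Lemma 1(e) with $s=1/(8d)$. Since $\eta_1=o(\epsilon/d)$, at least $cn\epsilon/d$ points have type $(1,2)$ and depth in $(t,1/d]$. By (T3), at most $Cn\epsilon t_0$ points have depth at most $t_0$. Thus on $\mathcal D$,
$$\log|\det D\Phi|\ge cn\epsilon t-(c_2n\epsilon t+Cn\epsilon t_0)\log4-o(1)\ge c'N_*,$$
provided that $c_2$ is small and $H'/H_0$ exceeds a fixed constant.

The change of variables formula gives $1\ge\Pr(\Phi(\mathcal D))\ge\frac12e^{c'N_*}\Pr(\mathcal D)$. So $\Pr(\mathcal D)\to0$. Taking $H'$ to be a large constant times $H$ proves the claim.

**Step 4: A random reassignment.** Fix a small $\gamma\le\frac12$ that is a power of $\frac12$, and a large integer $T$. Constants $c,C$ will not depend on them, while $C_T$ and $\tilde O$ may. Let $N_0\in[N_*,2N_*]$ be a multiple of $2^T/\gamma^2$. Step 3 provides disjoint sets $I_0,\dots,I_T\subseteq\mathcal C_1$ with
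$$|I_s|=2^{s+1}N_0,\qquad |m_{i2}|\le C2^sh\quad(i\in I_s).$$
Their union $I$ satisfies $\|G_I\|\le C_Tnh=o(d)$, by (15).

Put $\pi_0=\frac12$ and $\pi_s=\gamma^24^{-s}$ for $s\ge1$. Independently for each $s$, move a uniformly random subset of $I_s$ of size $\pi_s|I_s|$ to cluster 2. Let $\sigma\in\{0,1\}^n$ indicate the moved points, and let $\bar Z$ be the expected partition matrix. The new sizes $n_1',n_2'$ are deterministic. At most $2N_0$ points move, so (16) gives

$$F(\bar Z)-\mathrm{cost}(\ell)\le CN_0h(1+\gamma^2T).\tag{17}$$

Split $I_s$ into a set $\mathcal P_s$ of pairs. For a pair $\alpha=(i,i')$, let $f_\alpha=\mathbf e_i-\mathbf e_{i'}$, where $\mathbf e_i$ is a standard basis vector, and let $\xi_\alpha=z_i-z_{i'}$. On mean-zero vectors supported in $I_s$, the covariance of $\sigma$ is at least $\pi_s/2$. Keeping only the contribution of cluster 2, we obtain

$$\bar Z\succeq\frac1n\operatorname{Cov}(\sigma)\succeq\frac1{4n}\sum_s\pi_s\sum_{\alpha\in\mathcal P_s}f_\alpha f_\alpha^\top.\tag{18}$$

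**Step 5: A feasible perturbation.** Let $\Sigma=\sum_{\nu\in\mathcal P_0}\xi_\nu\xi_\nu^\top$. It has rank at most $N_0$ and norm at most $4d$. Call two distinct pairs $\alpha,\alpha'\notin\mathcal P_0$ *incompatible* if $|\xi_\alpha^\top\Sigma\xi_{\alpha'}|>dN_0^{7/8}$.

For fixed disjoint indices and any such $\Sigma$, (F3) bounds the probability of incompatibility by $e^{-cN_0^{3/4}}$. A matching of $\lceil\sqrt{N_0}\rceil$ incompatibilities then has probability at most $e^{-cN_0^{5/4}}$. There are only $n^{CN_0}$ ways to choose $\mathcal P_0$ and the matching. So with probability tending to one, no choice of $\mathcal P_0$ with $\|\Sigma\|\le4d$ admits one. Discard the $O(\sqrt{N_0})$ pairs in a maximal matching. No incompatibility remains.

For a retained $\alpha\in\mathcal P_s$ with $s\ge1$, put $\lambda_\alpha=\gamma2^{-s}/(nh)$. For discarded pairs, put $\lambda_\alpha=0$. Define vectors in $\mathbb R^{\mathcal P_0}$ by
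$$\omega_\nu=\mathbf e_\nu\quad(\nu\in\mathcal P_0),\qquad \omega_\alpha=\lambda_\alpha\big(\langle\xi_\nu,\xi_\alpha\rangle\big)_{\nu\in\mathcal P_0}\quad(\alpha\notin\mathcal P_0).$$
The set $I_0\cup\alpha$ has average margin at most $Ch$. By (15), $|\omega_\alpha|^2\le C\pi_s$ for $\alpha\in\mathcal P_s$. By (T2) and the discarding step, $\langle\omega_\alpha,\omega_{\alpha'}\rangle=o(1)$ uniformly over $\alpha\ne\alpha'$. Set
$$\Gamma=\frac{c_3}n\sum_{\alpha\ne\alpha'}\langle\omega_\alpha,\omega_{\alpha'}\rangle f_\alpha f_{\alpha'}^\top.$$

This matrix has zero diagonal, zero row sums and entries $o(1/n)$. Also $\Gamma\succeq-\frac{c_3}n\sum_\alpha|\omega_\alpha|^2f_\alpha f_\alpha^\top$. By (18), $\bar Z+\Gamma\succeq0$ for a small $c_3$ independent of $\gamma$ and $T$.

To check the local inequalities, fix a set $U$ of at most $L$ points. Every pattern of $\sigma$ on $U\cap I$ has probability bounded away from zero as $d\to\infty$. Add to these probabilities the quantities
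$$2^{-|U\cap I|}\sum_{\substack{i<j\\ i,j\in U\cap I}}\frac{4\Gamma_{ij}}{1/n_1'+1/n_2'}(2\sigma_i-1)(2\sigma_j-1)=o(1).$$
The result is a probability distribution with the same first moments. It changes $\mathbb E\sigma_i\sigma_j$ by $\Gamma_{ij}/(1/n_1'+1/n_2')$.

For distinct $i,j\in I$, the partition matrix has entry $\sigma_i\sigma_j/n_2'+(1-\sigma_i)(1-\sigma_j)/n_1'$. Its other entries are affine in $\sigma$. So the new expectation of its restriction to $U$ is $(\bar Z+\Gamma)_U$. Hence every valid inequality on $U$ holds, including nonnegativity, and $\bar Z+\Gamma$ is feasible for $\mathrm{SDP}_L$.

**Step 6: The gain.** Since $\Gamma\mathbf 1=0$, adding $\Gamma$ decreases $F$ by $\sum_{i,j}\Gamma_{ij}\langle y_i,y_j\rangle$. The semidefinite lower bound on $\Gamma$ and (T2) show that the $x$-coordinates contribute at least $-\tilde O(N_0/n)=-o(N_0h)$.

The $z$-coordinates contribute $\frac{c_3}n\sum_{\nu\in\mathcal P_0}\xi_\nu^\top W\xi_\nu$, where
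$$W=2\sum_\alpha\lambda_\alpha\xi_\alpha\xi_\alpha^\top+\sum_{\alpha\ne\alpha'}\lambda_\alpha\lambda_{\alpha'}\langle\xi_\alpha,\xi_{\alpha'}\rangle\xi_\alpha\xi_{\alpha'}^\top,$$
and both sums run over pairs outside $\mathcal P_0$. The second sum has nonnegative trace, and $|\xi_\alpha|^2\ge d$. Using $\|G_I\|\le C_Tnh$ and $(nh)^2=N_*d$, we obtain
$$\operatorname{tr}W\ge\gamma T\,nh,\qquad \|W\|\le C_T\,nh/N_0,\qquad \operatorname{rank}W\le C_TN_0.$$

For a fixed choice of pairs, levels and discarded pairs, $W$ is independent of the vectors $\xi_\nu\sim N(0,2I)$. There are at most $n^{C_TN_0}$ choices. Apply (F3) with $u$ a large multiple of $N_0\log n$, and take a union bound. With probability tending to one,
$$\sum_\nu\xi_\nu^\top W\xi_\nu\ge2N_0\operatorname{tr}W-\tilde O(N_0^{3/2})\|W\|\ge\gamma TN_0\,nh.$$
Together with (17), this gives
$$F(\bar Z+\Gamma)-\mathrm{cost}(\ell)\le N_0h\,\big(C+C\gamma^2T-c_3\gamma T\big).$$
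Choose $\gamma$ with $C\gamma\le c_3/2$, and then choose $T$ large. The right side is negative, so $\mathrm{SDP}_L$, and hence SDP⁺, has a gap. ∎

### E. Proof of Theorem 3

The event $\mathcal E$ has probability tending to one. By the $\varepsilon$-net theorem [20], with probability tending to one, every intersection of $k$ half-spaces of probability at least $Cd\log n/n$ contains a sample. Our hypotheses give $\epsilon\gg d\log n/n$. So for any fixed $s\in(0,\frac12]$, Lemma 1(e) provides $i\in\mathcal C_1$ with $\phi_{12}(y_i)\le2s$.

Let $b_1,\dots,b_k$ be the cluster indicator vectors, modified to give point $i$ weight $\frac12$ in each of clusters 1 and 2. The matrix
$$Z^-=\sum_a\frac{b_ab_a^\top}{\mathbf 1^\top b_a}$$
satisfies all constraints in (1) except the trace constraint. Its trace is $k-\vartheta$, where
$$\vartheta=\frac14\Big(\frac1{n_1-1/2}+\frac1{n_2+1/2}\Big)\ge\frac1n.$$
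Its objective is the weighted $k$-means cost. Evaluating that cost at the old centroids gives $F(Z^-)\le\mathrm{cost}(\ell)+s$.

Since $\eta_1\le\Delta^{-5}$, at least half of the $\zeta_j$ with $j\in\mathcal C_1$ have a first coordinate of absolute value at least $c$. Splitting $\mathcal C_1$ by the sign of this coordinate gives a partition matrix $Z^+$ of trace $k+1$, with $F(Z^+)\le\mathrm{cost}(\ell)-c_4n$.

The matrix $(Z^-+\vartheta Z^+)/(1+\vartheta)$ is feasible for (1). For $s<c_4$, its objective is strictly below $\mathrm{cost}(\ell)$. ∎
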